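# A LAW OF THE LOGARITHM WITH OPTIMAL-ORDER REMAINDER FOR KERNEL QUANTILE DENSITY ESTIMATORS UNDER ARBITRARY INDEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal deviation of the Kaplan–Meier kernel quantile density estimator on a compact interval inside the observable range. The quantile density is positive and Lipschitz of order greater than $1/2$, the kernel has compact support and bounded variation, and the censoring distribution needs no regularity. Measured through a Cramér transform of the kernel, the maximal deviation equals $\log h^{-1}+O(\log\log n)$ almost surely, uniformly in $C\log n/n\le h\le h_0$. The order of the remainder is optimal. For piecewise monotone kernels the range extends to $h\ge C/n$, with an additional remainder $O(\log n/(nh))$. For nonnegative kernels of this kind, and bandwidths with $nh_n\to\infty$ and $\log h_n^{-1}/\log\log n\to\infty$, we deduce a necessary and sufficient condition for the law of Xiang (1994).

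*Key words and phrases.* Quantile density, random censorship, Kaplan–Meier estimator, uniformity in bandwidth, Erdős–Rényi law, spacings.

## 1. Introduction

Consider a sample $X_1,\dots,X_n$ from a continuous distribution function $F$. Suppose $F$ has a density $f$, and let $f_n$ be its kernel estimator with kernel $K$ and bandwidth $h_n$. On a compact interval around which $f$ is continuous and positive, Stute (1982) showed that almost surely

$$\sqrt{\frac{nh_n}{2\log h_n^{-1}}}\ \sup_x\frac{|f_n(x)-Ef_n(x)|}{\sqrt{f(x)}}\to\sigma,\qquad \sigma^2=\int K^2 .$$

With $\log_2n=\log\log n$, his bandwidth conditions are $h_n\downarrow0$, $nh_n\uparrow\infty$ and

$$\text{(i)}\ \ \frac{nh_n}{\log n}\to\infty,\qquad\text{(ii)}\ \ \frac{\log h_n^{-1}}{\log_2n}\to\infty. \tag{1.1}$$

Our subject is the quantile density $q=Q'$, where $Q(t)=\inf\{x:F(x)\ge t\}$. Its kernel estimators go back to Parzen (1979) and Falk (1986). We observe only $T_i=\min(X_i,Y_i)$ and $\delta_i=1_{\{X_i\le Y_i\}}$, where the $Y_i$ are i.i.d. with distribution function $G$ and independent of the $X_i$. Write $\widehat F_n$ for the Kaplan–Meier estimator and $\widehat Q_n$ for its left-continuous inverse. The estimator and its centering are

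$$\widehat q^{\,*}_{n,h}(t)=-\frac1h\int\widehat Q_n(t+hs)\,dK(s),\qquad \bar q_h(t)=-\frac1h\int Q(t+hs)\,dK(s). \tag{1.2}$$

For an interval $J=[c,d]$ with $c<d$, put

$$Z_{n,h}(t)=\frac{\widehat q^{\,*}_{n,h}(t)-\bar q_h(t)}{q(t)},\qquad M_n(h)=\sqrt{\frac{nh}{2\sigma^2\log h^{-1}}}\ \sup_{t\in J}\sqrt{1-G(Q(t))}\,|Z_{n,h}(t)|.$$

Theorem 2.2 of Xiang (1994) asserts that $M_n(h_n)\to1$ almost surely. In addition to Stute's conditions, it requires that $K'$ be Lipschitz, that $G$ be Lipschitz of order $1/2$, and that $nh_n^3\log h_n^{-1}/(\log_2n)^2\to\infty$. A second theorem, stated there without proof, reaches bandwidths slightly above $n^{-1/2}$.

More is known without censoring. Mason (1984) and Deheuvels and Mason (1992) obtained strong laws for increments of the uniform quantile process. Devroye (1981) and Deheuvels and Devroye (1984) treated maximal spacings and $k$-spacings. Viallon (2007) made the first-order law uniform over restricted ranges of bandwidths, and Deheuvels and Ouadah (2013) covered the whole range of consistency, in probability. The strong law of Franguridi (2022) for the kernel estimator needs bandwidths above $n^{-1/2}$.

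With censoring, Deheuvels and Einmahl (2000) proved functional laws for increments of $\widehat F_n$ of all sizes, with applications to density and hazard estimators. Zhou and Yip (1999) considered quantile density estimation when there is truncation as well. We know of no law for (1.2) under censoring that has a remainder, reaches bandwidths of order $\log n/n$, or allows $G$ to have atoms.

We prove a law with all three features. Let $s_n(t)$ be the jump of $\widehat F_n$ at $\widehat Q_n(t)$. With the convention $-\log x=\infty$ for $x\le0$, define

$$\Lambda(\theta)=-\int\log(1-\theta K(s))\,ds,\qquad I_K(z)=\sup_{\theta\ge0}\Big\{\theta\Big(z+\int K\Big)-\Lambda(\theta)\Big\}. \tag{1.3}$$

For example, $K=\frac12 1_{[-1,1)}$ gives $I_K(z)=2(z-\log(1+z))$ for $z\ge0$. Under the assumptions below with $\beta>1/2$, Theorem 2.3 gives

$$\sup_{t\in J}\frac{h}{s_n(t)}\,I_K(Z_{n,h}(t))=\log h^{-1}+O(\log_2n)\quad\text{a.s.}, \tag{1.4}$$

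uniformly in $C_0\log n/n\le h\le h_0$. Replacing $K$ by $-K$ gives the law for downward deviations. For piecewise monotone $K$ the range extends to $h\ge C_0/n$, with an extra remainder $O(\log n/(nh))$ if $K\le0$. One formula thus covers the Gaussian range, the Erdős–Rényi range $nh\asymp\log n$, and the range below it.

Theorem 2.4 draws the consequences for $M_n$. In particular, Xiang's law holds for all sequences satisfying (1.1) if and only if no atom of $G$ in $(Q(c),Q(d)]$ carries more than half of the remaining censoring mass.

Measuring deviations by a rate function is an idea of Berk and Jones (1979), used for scan statistics by Rivera and Walther (2013). The local inversion in Step 1 of our proof follows Deheuvels and Mason (1992).

Throughout, $J_\varepsilon=[c-\varepsilon,d+\varepsilon]\subset(0,1)$, and we assume that

$$G(Q(d+\varepsilon))<1,\quad\text{and $q$ is positive and Lipschitz of order $\beta\in(0,1]$ on }J_\varepsilon; \tag{1.5}$$

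$$K\not\equiv0\ \text{ is right-continuous, has bounded variation and vanishes outside }[-1,1]. \tag{1.6}$$

We do not require $\int K=1$. "Piecewise monotone" means with finitely many pieces. Our theorems need $\beta\ge1/2$, whereas Xiang asks only that $q$ be continuous. Remark 2 shows that his theorem is false in that generality and that $1/2$ cannot be lowered.

Section 2 contains the theorems, their proofs and an application to the choice of bandwidth. Section 3 treats higher derivatives.

## 2. Main results

Let $k$ be the integer with $2^{k-1}<n\le2^k$, and put

$$\ell=\log k,\qquad b_n=(\ell/n)^{1/2},\qquad\eta=k^{-10},\qquad d'=d+\varepsilon,\qquad\kappa=\sup K\ge0.$$

Constants $C$, and those implied by $O(\cdot)$, are nonrandom and depend only on $F,G,K,J,\varepsilon$. Estimates are meant for large $n$.

We first pass to the uniform scale. Let $U_i=F(X_i)$ and

$$g(u)=P(Y_1\ge Q(u)),\qquad A(u)=\int_0^ug,\qquad N(u)=\#\{i\le n:U_i\le u,\ \delta_i=1\},$$

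$$\Phi(u)=\widehat F_n(Q(u)),\qquad \alpha(u)=\int_0^u\frac{dN}{ng}-u .$$

Then $EN=nA$, and $g$ is nonincreasing, left-continuous and bounded away from zero on $[0,d']$.

Assign to observation $i$ the value $A(U_i)$ if $\delta_i=1$, and an independent uniform value in $(A(1),1)$ otherwise. These values are i.i.d. uniform on $(0,1)$; call their order statistics $z_1<\dots<z_n$. If $u_1<u_2<\cdots$ are the jump points of $N$ in $[0,d']$, then $z_j=A(u_j)$. Put $p_j=\Phi(u_j)$.

The monotonicity of $g$ takes the place of smoothness. Call the points $\sup\{u\le d':g(u)\ge j\eta\}$, $1\le j\le k^{10}$, *break points*. On an interval containing no break point, $g$ varies by at most $\eta$. Let $\mathcal E_k$ be the set of points within $k^92^{-k}$ of a break point.

**LEMMA 2.1.** *With probability 1, the following hold on $[0,d']$ for all large $n$.*

(a) *$\Phi(u)=u+O(b_n)$ and $p_j-p_{j-1}=(1+O(b_n))/(ng(u_j))$.*

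(b) *Let $1/n\le w\le1$. On any interval of length at most $w$, the oscillation of $\alpha$ is at most $C(\sqrt{wy/n}+y/n)$, where $y=\log w^{-1}+\ell$. If the interval meets $\mathcal E_k$, one may take $y=\ell$.*

(c) *$u_{j+1}-u_j\le Ck/n$. If $u_j$ is within $k^92^{-k}$ of $\mathcal E_k$, then also $u_{j+1}-u_j\ge k^{-21}2^{-k}$.*

PROOF. (a) Let $R(u)=\#\{i\le n:T_i\ge Q(u)\}$. The Chung–Smirnov law gives $N/n=A+O(b_n)$ and $R(u)/n=(1-u)g(u)+O(b_n)$ uniformly. Hence

$$-\log(1-\Phi(u))=\int_0^u\frac{dN}{R}+O(1/n)=\int_0^u\frac{dN(s)}{n(1-s)g(s)}+O(b_n)=-\log(1-u)+O(b_n).$$

The last step is an integration by parts against a bounded monotone function. The second claim follows from $p_j-p_{j-1}=(1-p_{j-1})/R(u_j)$.

(b) Fix an interval $P$. Apply Bernstein's inequality to the number of jumps of $N$ in $P$, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that number [see Shorack and Wellner (1986)]. For each $n\le2^k$, the oscillation of $N-nA$ on $P$ then exceeds $C(\sqrt{2^k|P|x}+x)$ with probability at most $4e^{-x}$.

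Etemadi's inequality, $P(\max_n\|S_n\|>3x)\le3\max_nP(\|S_n\|>x)$, holds for independent sums and any seminorm. It makes the bound simultaneous in $n\le2^k$, with larger constants. Integration by parts against $1/g$ transfers it to $n\alpha$.

Use this for the dyadic intervals of length $2^{-j}$, $0\le j\le k$, with $x=j+3\ell$. For the $O(k^{20})$ of them that lie within their own length of $\mathcal E_k$, use it also with $x=22\ell$. The probabilities are summable in $k$. Any interval of length at most $w$ is covered by two dyadic intervals of length in $[w,2w)$, and (b) follows.

(c) On an interval without jumps, the oscillation of $\alpha$ equals the length of the interval. So (b) gives the first claim. The neighborhood in the second claim has measure at most $4k^{19}2^{-k}$. The probability that one of $U_1,\dots,U_{2^k}$ lies in it and has another within $k^{-21}2^{-k}$ is therefore at most $8k^{-2}$. □

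For small bandwidths we need a lemma on weighted exponential sums. For a finitely supported sequence $a=(a_j)\ne0$, put

$$\Gamma_a(\theta)=-\sum_j\log(1-\theta a_j),\qquad\Gamma_a^*(x)=\sup_{\theta\ge0}\{\theta x-\Gamma_a(\theta)\}.$$

The continuous counterpart of $\Gamma_a^*$ is

$$\Psi_m(x)=\sup_{\theta\ge0}\{\theta x-m\Lambda(\theta)\}=mI_K\Big(\frac xm-\int K\Big).$$

Both $\Gamma_a^*$ and $\Psi_m$ are nondecreasing. Given a positive integer $\mu$, let $\mathcal K_j$ be the closure of

$$\{(1+x)K(s):\ |x|\le k^{-8},\ |\mu s-j|\le6\}.$$

Thus $\mathcal K_j=\{0\}$ for $|j|>\mu+6$. Call $a$ *admissible* if $a_j\in\mathcal K_j$ for all $j$ and $\max_ja_j\ge(1-1/k)\kappa$.

**LEMMA 2.2.** (a) *Let $S=\sum a_jE_j$, with $E_j$ independent standard exponential variables. For $y\ge1$,*

$$P(\Gamma_a^*(S)>y)\le e^{-y}\le P(\Gamma_a^*(S)\ge y-1-\log y).$$

(b) *There is a constant $C_1$ with the following property for large $k$. Suppose that $C_1k\le\mu\le2k^6$, or that $K$ is piecewise monotone and $C_1\le\mu\le2k^6$. If $a$ is admissible, $|m-\mu|\le1$ and $|x-x'|\le2^{-k/3}$, then*

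$$\big|\min\{\Psi_m(x),k\}-\min\{\Gamma_a^*(x'),k\}\big|\le C\big(\ell+1_{\{\kappa=0\}}\,k/\mu\big)\le k/10. \tag{2.1}$$

The second inequality in (a) is a variant of Theorem 1.1 of Brazitikos and Chasapis (2024). We include a proof.

PROOF. (a) Let $\bar P(x)=P(S\ge x)$. Chernoff's bound gives $\Gamma_a^*\le-\log\bar P$, and $\bar P(S)$ is uniform. This proves the first inequality.

The density of $S$ is a convolution of log-concave densities, so $\bar P$ is log-concave. Choose $x$ with $\bar P(x)=e^{-y}$. A supporting line gives $\lambda>0$ such that $\bar P(x')\le e^{-y-\lambda(x'-x)}$ for all $x'$. Hence $S$ is stochastically smaller than $x+(E_1-y)/\lambda$. Taking $\theta=\lambda(1-1/y)$ yields $\Gamma_a^*(x)\ge y-1-\log y$, which proves the second inequality.

(b) Put $f_1(\theta)=\theta x-m\Lambda(\theta)$ and $f_2(\theta)=\theta x'-\Gamma_a(\theta)$. Both are concave and vanish at 0. Let $\phi_\theta=-\log(1-\theta K)$. We define $\theta_*$ in three cases and record the total variation of $\phi_\theta$ for $0\le\theta\le\theta_*$.

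- Case A: $\mu\ge C_1k$. Take $\theta_*=1/(2\sup|K|)$. The variation is $O(1)$.
- Case B: $\mu<C_1k$ and $\kappa>0$. Take $\theta_*=(1-1/k)/\kappa$. The variation is $O(\ell)$.
- Case C: $\mu<C_1k$ and $\kappa=0$. Take $\log\theta_*=C_2(1+k/\mu)$. The variation is $O(\log\theta_*)$.

Cases B and C use piecewise monotonicity. The implied constants do not depend on $C_1$ or $C_2$. We choose first $C_2$ and then $C_1$ large.

Let $\theta\le\theta_*$. If $|\mu s_j-j|\le6$ for all $j$, then $\sum_j\phi_\theta(s_j)$ differs from $\mu\Lambda(\theta)$ by at most 12 times the variation of $\phi_\theta$. Also $|\Lambda(\theta)|$ is at most that variation. Since $|\theta K|/(1-\theta K)\le k$, the factors $1+O(k^{-8})$ in $\mathcal K_j$ change the sum by $O(\mu k^{-7})$. Finally $\theta_*|x-x'|\le1$. Hence $|f_1-f_2|$ satisfies the bounds in (2.1) on $[0,\theta_*]$.

It remains to show, for $f=f_1$ and $f=f_2$, that

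$$\sup_{[0,\theta_*]}f\ \ge\ \min\Big\{\sup_{[0,\infty)}f,\ k\Big\}-2. \tag{2.2}$$

In Case B, $f=-\infty$ beyond $\theta_*(1-1/k)^{-2}$. So (2.2) follows from $f(\lambda\theta)\ge\lambda f(\theta)$ with $\lambda=(1-1/k)^2$.

In the other cases it suffices to show $2f(\theta_*/2)-f(\theta_*)\ge k$. Indeed, either $f(\theta_*)\le f(\theta_*/2)$, and then the supremum is attained in $[0,\theta_*]$, or else $f(\theta_*/2)>k$. Now

$$2f_1(\theta_*/2)-f_1(\theta_*)=m\{\Lambda(\theta_*)-2\Lambda(\theta_*/2)\}.$$

In Case A the expression in braces is a positive constant, and passing to $f_2$ costs $O(1)$. In Case C it equals

$$\int\log\frac{(1+\theta_*|K|/2)^2}{1+\theta_*|K|}\ \ge\ \int\log_+\frac{\theta_*|K|}4\ \ge\ C^{-1}\log\theta_*,$$

and passing to $f_2$ costs $O(\log\theta_*)$. In both cases the required bound holds for large $C_2$ and $C_1$. □

We shall use the following elementary properties of $I_K$. It is nondecreasing, vanishes for $z\le0$, and satisfies

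$$I_K(z)=z_+^2/(2\sigma^2)+O(|z|^3),\qquad z\to0. \tag{2.3}$$

If $\kappa>0$, it is continuous and strictly increasing on $[0,\infty)$, with $I_K(z)\le z_+/\kappa$ and $I_K(z)\sim z/\kappa$ as $z\to\infty$. If $K\ge0$, then $I_K(z)<z^2/(2\sigma^2)$ for $z>0$, because $-\log(1-x)>x+x^2/2$ for $x>0$. If $K\le0$, the bound $-\Lambda(\theta)\le2\log(1+\theta\sup|K|)$ gives

$$I_K(z)\le2\log_+(2\sup|K|/x)\qquad\text{when }x=-z-\int K>0. \tag{2.4}$$

For an interval $B\subset J$, define

$$D_n(h,B)=\sup_{t\in B}\frac h{s_n(t)}\,I_K(Z_{n,h}(t)).$$

Put $r_n(h)=\log_2n$ if $\beta>1/2$, and $r_n(h)=\log_2n+(\log h^{-1}\log_2n)^{1/2}$ if $\beta=1/2$. We can now state the main theorem; (1.4) is the case $B=J$.

**THEOREM 2.3.** *Assume (1.5) with $\beta\ge1/2$ and (1.6), and fix $\tau\in J$. There is a constant $C_0$ such that, with probability 1,*

$$D_n(h,B)=\log_+\frac{|B|}{h}+O(r_n(h)), \tag{2.5}$$

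*uniformly over $C_0\log n/n\le h\le\varepsilon/10$ and over all intervals $B\subset J$ with $|B|\ge n^{-1/2}$ whose closure contains $\tau$.*

*If $K$ is piecewise monotone, the same holds over $C_0/n\le h\le\varepsilon/10$, provided that $\log n/(nh)$ is added to $r_n(h)$ when $K\le0$.*

PROOF. Let $V(t)=\inf\{u:\Phi(u)\ge t\}$, so that $\widehat Q_n=Q\circ V$ on $J_{\varepsilon/2}$. For $t\in J$ write $v=V(t)$, $m=h/s_n(t)$ and $Z=Z_{n,h}(t)$. Lemma 2.1(a) gives $v=t+O(b_n)$, $m=nhg(v)(1+O(b_n))$ and

$$\Phi(u)-t=(1+O(b_n))\{u-v+\alpha(u)-\alpha(v)\}+O(1/n). \tag{2.6}$$

Substituting $u=V(t+hs)$, with $|s|\le1$, we get

$$V(t+hs)-v-hs=-\{\alpha(V(t+hs))-\alpha(v)\}+O(hb_n+1/n). \tag{2.7}$$

For the upper bounds, split $(2^{k-1},2^k]$ into $O(k^{10})$ *blocks* $(n',n'']$ with $n''\le(1+\eta)n'$. Given $B$, choose $\lambda\in\{2^{-j}:0\le j\le k/2\}$ with $|B|\le\lambda<2|B|$. Then $|v-\tau|\le k\lambda$ for all $t\in B$.

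Steps 1–3 treat $nh\ge k^6$. Steps 4–7 treat $nh<k^6$.

*Step 1: linearization.* Put $y=\log h^{-1}+\ell$ and $\chi=\sqrt{y/(nh)}=O(k^{-5/2})$. By Lemma 2.1(b) and (2.6) at $u=v\pm2h$, we have $|V(t+hs)-v|\le2h$. Hence both sides of (2.7) are $O(h\chi)$. A second use of Lemma 2.1(b) gives

$$\alpha(V(t+hs))-\alpha(v+hs)=O\big(\sqrt{h\chi k/n}+k/n\big)=O\big(k^{-3/4}\sqrt{h/n}\big).$$

Moreover,

$$Q(V(t+hs))-Q(v+hs)=q(v)\{V(t+hs)-v-hs\}+O(h^{1+\beta}\chi).$$

Define

$$\xi_h(v)=\frac1h\int\alpha(v+hs)\,dK(s),\qquad\zeta_h(v)=\frac{\sqrt{nhg(v)}}{\sigma}\,\xi_h(v).$$

Since $\int dK=0$, we have $\xi_h(v)=O(\chi)$. Inserting the preceding estimates in (1.2) gives, for any $\beta>0$,

$$\sqrt{nh}\,\{\widehat q^{\,*}_{n,h}(t)-\bar q_h(v)-q(v)\xi_h(v)\}=O\big(k^{-3/4}+h^{\min(\beta,1/2)}\sqrt y\big). \tag{2.8}$$

Next, $\bar q_h'(x)=-h^{-1}\int\{q(x+hs)-q(x)\}\,dK(s)=O(h^{\beta-1})$. So $\sqrt{nh}\,|\bar q_h(v)-\bar q_h(t)|=O(h^{\beta-1/2}\sqrt\ell)$. Also $q(v)/q(t)=1+O(b_n^\beta)$. For $\beta\ge1/2$ it follows that $Z=O(\chi)$ and, by (2.3),

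$$mI_K(Z)=\tfrac12\zeta_h(v)_+^2+O\big(k^{-1/4}+h^{1/2}y+h^{\beta-1/2}\sqrt{\ell y}\big). \tag{2.9}$$

The remainder here is $O(r_n(h))$.

Call a pair $(v,h)$, with any $v\in J_{\varepsilon/2}$, *regular* if $[v-4h,v+4h]$ contains no break point. For an irregular pair, Lemma 2.1(b) gives $\zeta_h(v)^2=O(\ell)$. For a regular pair it gives

$$\zeta_{h'}(v')=\zeta_h(v)+O(k^{-2})\qquad\text{if }|v-v'|+|h-h'|\le C(\eta h+k/n). \tag{2.10}$$

*Step 2: the upper bound.* By Step 1 it suffices to bound $\zeta_{h'}(v')$ on the grid $h'\in\{(1+\eta)^{-i}\}$, $v'\in\eta h'\mathbb Z$. We need only points with $nh'\ge k^6/2$, with $|v'-\tau|\le k\lambda+h'$, and with no break point in $[v'-h',v'+h']$.

At such a point, $-nh'\xi_{h'}(v')$ is almost surely the centered sum of the bounded i.i.d. variables $\delta_iK((U_i-v')/h')/g(U_i)$. Their variance is at most $(1+C\eta)h'\sigma^2/g(v')$. The maximal form of Bernstein's inequality gives, for $0\le x\le k$,

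$$P\Big(\max_{n'<n\le n''}\zeta_{h'}(v')>\sqrt{2x}\Big)\le\exp\Big(-\frac x{1+Ck^{-5/2}}\Big)\le Ce^{-x}.$$

Take $x=\log_+(\lambda/h')+40\ell$. There are $O(k^{10})$ blocks, $O(k)$ values of $\lambda$ and $O(k^{11})$ values of $h'$. For each choice there are $O(k^{11}(1+\lambda/h'))$ values of $v'$. The total probability is $O(k^{-7})$, and the Borel–Cantelli lemma gives the upper bound in (2.5).

*Step 3: the lower bound.* Since $D_n\ge0$, we may assume $|B|\ge k^{13}h$. In particular $h\le k^{-13}$.

By Komlós, Major and Tusnády (1975), for each $n$ the sample can be coupled with a Wiener process $W$ so that, outside an event of probability $O(n^{-2})$,

$$\sup_u\big|N(u)-nA(u)-\sqrt n\,\{W(A(u))-A(u)W(1)\}\big|\le Ck,\qquad|W(1)|\le C\sqrt k.$$

Integration by parts then shows that, for $k^6/(2n)\le h'\le k^{-13}$, the variable $\zeta_{h'}(v')$ is within $O(k^{-2})$ of

$$-\frac1\sigma\sqrt{\frac{g(v')}{h'}}\int K\Big(\frac{u-v'}{h'}\Big)\frac{dW(A(u))}{g(u)}. \tag{2.11}$$

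For fixed $h'$ and regular pairs with $v'\in10h'\mathbb Z$, the variables (2.11) are independent and centered normal, with variance $1+O(\eta)$. Each exceeds $\sqrt{2x}$ with probability at least $C^{-1}k^{-1/2}e^{-x}$, for $0\le x\le k$.

Among $\nu\ge k^{12}$ consecutive points of this lattice in $J_{\varepsilon/2}$, at least half are regular. The probability that none of their variables (2.11) exceeds $\sqrt{2(\log\nu-3\ell)}$ is at most $\exp(-k^{5/2}/C)$. There are $O(n^3)$ choices of a grid value $h'$ and such a run. The resulting probabilities are summable in $n$. So almost surely, for large $n$, every such run contains a regular point with $\frac12\zeta_{h'}(v')_+^2\ge\log\nu-4\ell$.

Choose the grid value with $h'\le h<(1+\eta)h'$. By (2.6) at the midpoint of $B$, the interval $\{u:\Phi(u)\in B\}$ has length at least $|B|/2$. It therefore contains a run with $\nu\ge|B|/(30h)$. For the point $v'$ just found, put $t=\Phi(v')\in B$. Then $|V(t)-v'|\le Ck/n$, and (2.9) and (2.10) give the lower bound.

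*Step 4: reduction to spacings.* From now on $nh<k^6$. Since $m\ge g(d')nh/2$, we can choose $C_0$ so that Lemma 2.2(b) applies to every integer $\mu$ with $|m-\mu|\le1$.

Let $e_j=n(z_{j+1}-z_j)$. The joint density of $e_1,\dots,e_\nu$ at a point with coordinate sum $x$ is

$$\frac{n!}{(n-\nu)!\,n^\nu}\Big(1-\frac xn\Big)_+^{n-\nu}.$$

Its ratio to $e^{-x}$ is largest at $x=\nu$. By Stirling's formula the ratio is bounded for $\nu\le(1+d')n/2$. Thus, in bounding probabilities from above, we may treat these spacings as independent standard exponentials at the cost of a constant factor.

Suppose that $v\notin\mathcal E_k$, $|m-\mu|\le1$ and $|p_i-t|\le3h/m$. By Lemma 2.1(a) and (c), the points $u_{i+j}$ with $|j|\le\mu+8$ lie within $O(k^7/n)$ of $v$, where there is no break point. Hence, for $|j|\le\mu+7$,

$$p_{i+j}-p_{i+j-1}=(1+O(\eta))\frac hm,\qquad Q(u_{i+j+1})-Q(u_{i+j})=(1+O(\eta))\,q(t)\frac hm\,e_{i+j}.$$

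It follows that $|\mu(p_{i+j}-t)/h-j|\le6$ for these $j$, and that $|p_{i+j}-t|>h$ for $|j|\ge\mu+7$. Summation by parts in (1.2) gives

$$\widehat q^{\,*}_{n,h}(t)=\frac1h\sum_jK\Big(\frac{p_j-t}h\Big)\{Q(u_{j+1})-Q(u_j)\}. \tag{2.12}$$

Since $\bar q_h(t)/q(t)=\int K+O(h^{1/2})$, we obtain

$$mI_K(Z)=\Psi_m\Big(\sum_ja_je_{i+j}+o(2^{-k/3})\Big),\qquad a_j=(1+O(\eta))K\Big(\frac{p_{i+j}-t}h\Big)\in\mathcal K_j. \tag{2.13}$$

This remains true if the factor $n$ in $e_j$ is replaced by the right endpoint $n''$ of its block.

*Step 5: the upper bound for $v\notin\mathcal E_k$.* The nonrandom sequence $a_j^+=\max\mathcal K_j$ is admissible. Fix a block. Call a string $x_{-\mu-6}<\dots<x_{\mu+7}$ in $[0,d']$ *bad* if $\mu$ is in the range of Lemma 2.2(b), the string spans at most $k^82^{-k}$, and for some $\lambda$ in our dyadic set,

$$|x_0-A(\tau)|\le k\lambda,\qquad\Gamma^*_{a^+}\Big(n''\sum_ja_j^+(x_{j+1}-x_j)\Big)>\log(2^k\lambda)+40\ell.$$

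Let $\mathcal B_n$ be the event that some string of consecutive $z_j$ is bad at sample size $n$.

Stop at the first $n$ in the block for which $\mathcal B_n$ occurs, and select a bad string. At most $\eta2^k$ further observations arrive in the block. With conditional probability at least $1-k^{-2}$, none of them falls within the span of the string. Therefore $P(\bigcup_{n'<n\le n''}\mathcal B_n)\le2P(\mathcal B_{n''})$.

At sample size $n''$ we have $\max_i|z_i-i/n''|\le k2^{-k/2}$, except with probability $2e^{-k^2}$. Since $\lambda\ge2^{-k/2}$, this confines the index of $x_0$ to $O(k2^k\lambda)$ nonrandom values. It also keeps all indices of the string below $(1+d')n''/2$. Step 4 and Lemma 2.2(a), summed over $\mu$ and $\lambda$, give $P(\mathcal B_{n''})=O(k^{-32})$. This is summable over all blocks, so eventually there are no bad strings.

Now apply (2.13) with $u_i=v$, and use $a_j\le a_j^+$. As $\log(2^k\lambda)+40\ell\le0.8k$, the truncation at $k$ in (2.1) is inactive. Since $\log(2^k\lambda)\le\log(|B|/h)+7\ell$, the upper bound follows.

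*Step 6: the upper bound for $v\in\mathcal E_k$.* Here $|B|/h\ge n^{1/2}k^{-6}$, so it suffices to prove $mI_K(Z)=O(\ell^3)$.

Take $w=2h+C_3\ell/n$ with $C_3$ large. Then (2.6) at $u=v\pm w$, together with Lemma 2.1(b) for $y=\ell$, gives $|V(t+hs)-v|\le w$. So both sides of (2.7) are $O(\sqrt{h\ell/n}+\ell/n)$. Since $\bar q_h(v)-\bar q_h(t)=O(b_n^{1/2})$, formula (1.2) yields

$$|Z|\le C\big(\sqrt{\ell/m}+\ell/m\big).$$

If $m\ge\ell^2$, the claim follows from (2.3). If $m<\ell^2$ and $\kappa>0$, it follows from $I_K(z)\le z_+/\kappa$.

Suppose finally that $m<\ell^2$ and $K\le0$. There is a fixed interval on which $K$ is bounded away from zero. For large $C_0$ this interval contains one of the points $(p_j-t)/h$. By (2.12) and Lemma 2.1(c), $-Z-\int K\ge k^{-28}$. Then (2.4) gives $mI_K(Z)=O(\ell^3)$.

*Step 7: the lower bound.* Fix $s^*\in[-1,1]$ with $K(s^*)\ge(1-1/(2k))\kappa$, and put $j^*=\lfloor\mu s^*\rfloor$. Define $a^-_{j^*}=(1-k^{-8})K(s^*)$, and $a_j^-=\min\mathcal K_j$ for $j\ne j^*$. This sequence is nonrandom and admissible.

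Consider a run of $\nu\ge n^{1/3}$ consecutive indices $i$ for which the sums $S_i=\sum_ja_j^-e_{i+j}$ involve only spacings covered by Step 4. At least $\nu/(Ck^6)$ of these sums use disjoint sets of spacings. By Lemma 2.2(a) with $y=\log\nu-9\ell$,

$$\max_i\Gamma^*_{a^-}(S_i)\ge\log\nu-11\ell, \tag{2.14}$$

except with probability $C\exp(-k^3/C)$. There are $O(n^3)$ choices of $\mu$ and the run. So almost surely, for large $n$, (2.14) holds for all of them.

The interval $B$ contains at least $n|B|/C$ of the $p_j$. The set $\mathcal E_k$ has at most $k^{10}$ components and, by Lemma 2.1(b), contains $O(k^{19})$ of the $u_j$. Hence there is a run of at least $n|B|/(Ck^{10})$ indices with $p_j\in B$ and $u_j\notin\mathcal E_k$. By Lemma 2.1(c), no break point lies between these $u_j$. The numbers $h/(p_j-p_{j-1})$ therefore vary by $o(1)$ along the run, and one integer $\mu$ is within 1 of all of them.

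Delete $k^7$ indices at each end of the run. This leaves $\nu\ge n|B|k^{-11}$ indices, and we choose $i$ among them to attain (2.14). Put $t=p_{i+j^*}-hs^*$. Then $t\in B$, $V(t)\notin\mathcal E_k$, $|m-\mu|\le1$, and

$$|p_i-t|=\frac hm\,|ms^*-j^*+o(1)|\le\frac{3h}m.$$

So (2.13) applies, and the choice of $t$ ensures that $a_j\ge a_j^-$ for every $j$, including $j^*$. Since $n\ge1/h$, (2.14) and (2.1) give the lower bound in (2.5). □

**REMARK 1.** The order of the remainder in (1.4) cannot be reduced. If $\beta>1/2$ and $h_n=n^{-\gamma}$ with $0<\gamma<1$, then

$$\limsup_{n\to\infty}\frac{D_n(h_n,J)-\log h_n^{-1}}{\log_2n}\ge\frac14\quad\text{a.s.}$$

To see this, take $n_j=2^{k_j}$ with $k_j=\lfloor j^{5/4}\rfloor$. The remainder in (2.9) is $o(1)$. By Lemma 2.1(b), the first $n_{j-1}$ observations contribute $O(k_j^{-2})$ to $\zeta$ at sample size $n_j$. The remaining observations form samples that are independent for different $j$.

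Apply the approximation (2.11) to these samples at $\nu\asymp1/h_{n_j}$ regular lattice points in the middle half of $J$. The maximum exceeds $\sqrt{2(\log\nu+\ell/4)}-O(k_j^{-2})$ with probability at least $k_j^{-3/4}/C$. These probabilities have infinite sum. The second Borel–Cantelli lemma and the end of Step 3 finish the argument. We do not identify the exact constant.

We now return to Xiang's statistic. Put

$$\rho=\max_{c<t\le d}\frac{1-G(Q(t)-)}{1-G(Q(t))},\qquad\gamma=\limsup_{n\to\infty}\frac{\log h_n^{-1}}{\log n}.$$

Thus $\rho=1$ when $G$ is continuous. The bandwidths below need not be monotone.

**THEOREM 2.4.** *Assume (1.5) with $\beta\ge1/2$ and (1.6).*

(a) *If $h_n$ satisfies (1.1), then with probability 1,*

$$\liminf_{n\to\infty}M_n(h_n)=1,\qquad\limsup_{n\to\infty}M_n(h_n)^2=\max\Big\{1,\ \rho\Big(1-\frac1{2\gamma}\Big)\Big\},$$

*where the maximum is read as 1 if $\gamma=0$. When the maximum equals 1, $M_n(h)\to1$ almost surely, uniformly in $h_n\le h\le h_n'$, for every sequence $h_n'\ge h_n$ satisfying (1.1)(ii).*

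(b) *Let $K$ be piecewise monotone with $\kappa>0$, and let $G$ be continuous at $Q(d)$. If $nh_n\to\infty$ and $nh_n/\log n\to L<\infty$, then with probability 1,*

$$\sup_{t\in J}Z_{n,h_n}(t)\to I_K^{-1}\Big(\frac1{Lg(d)}\Big)\quad(L>0),\qquad\frac{nh_n}{\log n}\sup_{t\in J}Z_{n,h_n}(t)\to\frac\kappa{g(d)}\quad(L=0).$$

(c) *Let $K\ge0$ be piecewise monotone, let $nh_n\to\infty$, and assume (1.1)(ii). Then $M_n(h_n)\to1$ almost surely if and only if*

$$nh_n/\log n\to\infty\qquad\text{and}\qquad\rho(2\gamma-1)\le2\gamma.$$

PROOF. (a) Apply Theorem 2.3 to $K$ and $-K$. Uniformly in $h_n\le h\le h_n'$, we have $r_n(h)=o(\log h^{-1})$ and $\log h^{-1}=o(nh)$. Hence $Z_{n,h}\to0$ uniformly, and (2.3) gives

$$\sup_{t\in B}\frac{nh\,g(V(t))\,Z_{n,h}(t)^2}{2\sigma^2}=\log_+\frac{|B|}h+o(\log h^{-1}). \tag{2.15}$$

This holds simultaneously for any countable set of points $\tau$. Since $1-G(Q(t))=g(t+)$, we obtain $M_n(h)^2\log h^{-1}$ by taking $B=J$ and inserting the factor $g(t+)/g(V(t))$ under the supremum. Short fixed intervals around a continuity point of $g$ show that $M_n(h)\ge1-o(1)$ uniformly.

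Fix $\omega>0$, and let $\tau_1,\dots,\tau_\nu$ be the finitely many points of $(c,d]$ at which $g(\tau)/g(\tau+)\ge1+\omega$. If $t_n\to t$, then $V(t_n)\to t$, and the upper limit of $g(t_n+)/g(V(t_n))$ is at most $g(t)/g(t+)$. It is at most 1 unless $t_n<t<V(t_n)$ infinitely often. By compactness, for large $n$ the inserted factor is at most $\rho(1+2\omega)$ on $J$. It is at most $1+2\omega$ unless

$$t<\tau_i<V(t)\quad\text{for some }i. \tag{2.16}$$

Points satisfying (2.16) lie in $B_i=[\tau_i-Cb_n,\tau_i)$, and

$$\frac{\log_+(|B_i|/h)}{\log h^{-1}}=\Big(1-\frac{\log n}{2\log h^{-1}}\Big)_++o(1).$$

Apply (2.15) to $J$ and to the $B_i$, and let $\omega\downarrow0$. This gives the upper bound for the upper limit, and also the uniform statement.

By Gill (1983), $\sqrt n(\Phi(u)-u)$ converges weakly on $[0,d']$ to

$$(1-u)\,W\Big(\int_0^u\frac{ds}{(1-s)^2g(s)}\Big).$$

So each of the events

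$$\{\Phi(\tau_i)\ge\tau_i\text{ for all }i\},\qquad\{\Phi(\tau)<\tau-n^{-1/2}\}$$

has a positive limiting probability. By the Hewitt–Savage law, each occurs infinitely often along any given subsequence, almost surely.

On the first event (2.16) is impossible. Letting $\omega\downarrow0$ gives $\liminf M_n(h_n)=1$. For the second event, take $\tau$ attaining $\rho$ and a subsequence attaining $\gamma$. Every $t\in B=[\tau-n^{-1/2},\tau)$ then has $V(t)>\tau$, so the inserted factor is at least $\rho$. Now (2.15) for this $B$ gives the remaining lower bound.

(b) Here $\log h_n^{-1}\sim\log n$. For every fixed nondegenerate interval $B\subset J$, Theorem 2.3 gives

$$\frac{nh_n}{\log n}\sup_{t\in B}g(V(t))\,I_K(Z_{n,h_n}(t))\to1.$$

On $J$ we have $g(V(t))\ge g(d)-o(1)$. On $[d-\omega,d]$ we have $g(V(t))\le g(d-2\omega)$ for large $n$. Letting $\omega\downarrow0$, we find that $(nh_n/\log n)\,I_K(\sup_JZ_{n,h_n})\to1/g(d)$. The listed properties of $I_K$ give both limits.

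(c) By (a), it remains to rule out convergence to 1 when $nh_n/\log n\to L<\infty$ along a subsequence. Apply the proof of (b) along that subsequence to $[c,d_1]$, where $d_1\in(c,d)$ is a continuity point of $g$. If $L=0$, then $M_n(h_n)\to\infty$ along the subsequence. If $L>0$, put $z=I_K^{-1}(1/(Lg(d_1)))$. The lower limit of $M_n(h_n)^2$ along the subsequence is then at least $z^2/(2\sigma^2I_K(z))>1$. □

**REMARK 2.** The condition $\beta\ge1/2$ cannot be weakened. Take uncensored data, $h=h_n=n^{-1/5}$, a smooth symmetric kernel that is positive on $(-1,1)$, and

$$q(t)=1+(t-\tau)_+^\beta,\qquad\tau\in J,\quad0<\beta<1/2.$$

By (2.8), $\widehat q^{\,*}_{n,h}(\tau)-\bar q_h(V(\tau))=O(\sqrt{\log n/(nh)})$. On the other hand, $\bar q_h'(x)\ge h^{\beta-1}/C$ when $x-\tau=o(h)$, and $\sqrt n(V(\tau)-\tau)$ has a nondegenerate normal limit. Since $h^{\beta-1/2}/\sqrt{\log n}\to\infty$, we get $M_n(h_n)\to\infty$ in probability.

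This example satisfies the hypotheses of Xiang's Theorem 2.2. The step that needs more than continuity is the replacement of $Q'(v)$ by $Q'(t)$ in his display (2.17).

**REMARK 3.** Xiang also treats the discretized estimator

$$\widehat q_{n,h}(t)=-\frac1{h^2}\sum_jQ(u_j)\,(p_j-p_{j-1})\,K'\Big(\frac{p_j-t}h\Big).$$

Suppose $K'$ is continuous and of bounded variation. This sum is a Riemann sum for (1.2) with mesh $O(1/n)$, so $\widehat q_{n,h}-\widehat q^{\,*}_{n,h}=O(1/(nh^2))$ uniformly on $J$. Under the assumptions of Theorem 2.4, the law $M_n(h_n)\to1$ therefore holds for $\widehat q_{n,h_n}$ whenever (1.1)(ii) holds and $nh_n^3\log h_n^{-1}\to\infty$. No condition on $\rho$ arises, because $\gamma\le1/3$. We make no claim for this estimator at smaller bandwidths.

The one-sided form of Theorem 2.3 also determines the total error. Suppose that $\int K=1$, that $K$ has order $p\ge2$, and that $q^{(p)}$ is continuous on $J_\varepsilon$. Assume that

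$$\mathcal A=\frac1{p!}\Big|\int s^pK(s)\,ds\Big|\ \sup_{t\in J}\frac{\sqrt{1-G(Q(t))}\,|q^{(p)}(t)|}{q(t)}>0.$$

Let $h_n'$ satisfy (1.1)(ii). Then almost surely, uniformly in $n^{-1/2}\le h\le h_n'$,

$$\sup_{t\in J}\frac{\sqrt{1-G(Q(t))}\,|\widehat q^{\,*}_{n,h}(t)-q(t)|}{q(t)}=(1+o(1))\Big(\mathcal Ah^p+\sigma\sqrt{\frac{2\log h^{-1}}{nh}}\Big). \tag{2.17}$$

The upper bound follows from Taylor's formula and Theorem 2.4(a). For the lower bound, choose a fixed subinterval around which $g$ is nearly constant and the weighted bias is nearly maximal and of one sign. Then apply Theorem 2.3 on that subinterval to $K$ or $-K$, according to the sign.

The right side of (2.17) is asymptotically smallest at

$$h\sim\Big(\frac{\sigma^2}{2p^2(2p+1)\mathcal A^2}\,\frac{\log n}n\Big)^{1/(2p+1)}.$$

For $p=2$ this is the bandwidth that Xiang obtained from an upper bound on the error. Because (2.17) is uniform in $h$, it also holds for data-dependent bandwidths in the stated range.

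## 3. Higher derivatives of the quantile function

Let $r\ge2$, and let the kernel in (1.6) be $r$ times continuously differentiable on the real line. The kernel estimator of $Q^{(r)}(t)$ is

$$\widehat q^{\,*(r)}_{n,h}(t)=\frac{(-1)^r}{h^{r+1}}\int_0^1\widehat Q_n(x)\,K^{(r)}\Big(\frac{x-t}h\Big)\,dx.$$

Define $\bar q^{(r)}_h$ in the same way, with $Q$ in place of $\widehat Q_n$. The function $K_r=(-1)^{r-1}K^{(r-1)}$ satisfies (1.6), and $h^{r-1}\widehat q^{\,*(r)}_{n,h}$ is the estimator (1.2) with kernel $K_r$. Theorems 2.3 and 2.4 do not require the kernel to integrate to 1, so they apply to $K_r$.

In particular, assume (1.5) with $\beta\ge1/2$. Then with probability 1, uniformly in $C_0\log n/n\le h\le\varepsilon/10$,

$$\sup_{t\in J}\frac h{s_n(t)}\,I_{K_r}\bigg(\frac{h^{r-1}\{\widehat q^{\,*(r)}_{n,h}(t)-\bar q_h^{(r)}(t)\}}{q(t)}\bigg)=\log h^{-1}+O(r_n(h)). \tag{3.1}$$

If in addition $h_n$ satisfies (1.1) and $\rho(2\gamma-1)\le2\gamma$, then almost surely

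$$\sqrt{\frac{nh_n^{2r-1}}{\log h_n^{-1}}}\ \sup_{t\in J}\frac{\sqrt{1-G(Q(t))}\,\big|\widehat q^{\,*(r)}_{n,h_n}(t)-\bar q^{(r)}_{h_n}(t)\big|}{q(t)}\to\Big(2\int\big[K^{(r-1)}\big]^2\Big)^{1/2}. \tag{3.2}$$
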